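# The Switching Cost of Evolutionarily Stable Spectrum Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** The evolutionary spectrum access mechanism of Chen and Huang recovers from mutations of any size. We ask how many channel switches the recovery takes. We work in the deterministic many-user model with $M$ channels, whose payoffs are positive, locally Lipschitz, strictly decreasing in the load, and unbounded at zero load. The continuous-time dynamics use at most $1+8\ln(M-1)$ times the minimum number of switches. The slotted mechanism uses at most $4+10\ln M$ times the minimum if it does not overshoot, which holds for all small adaptation factors. The logarithmic order is optimal. For continuous-time recovery from small mutations of a regular equilibrium, the worst factor is $\ln M+O(1)$. With collision-free contention and Zipf channel qualities of exponent in $(1,2)$, the continuous-time dynamics started from uniform channel selection make the average user switch $\Theta(\log M)$ times.

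## I. Introduction

A secondary user that changes channel must retune its radio and coordinate with its receiver. The cost of a spectrum access mechanism therefore depends on how it reaches its equilibrium.

Chen and Huang [1] proposed a mechanism in which users leave the channels whose payoff is below the arithmetic average over all channels. They proved that its equilibrium is globally asymptotically stable, and their simulations show recovery after up to 90% of the users mutate. Stability alone does not bound the number of switches. The average moves during the recovery, so a channel may attract users at one time and expel them later.

Related work on load balancing has mainly studied convergence time. Even-Dar *et al.* [2] counted sequential improvement steps, Berenbrink *et al.* [3] bounded the number of rounds of concurrent migration, and Huang and Anandkumar [4] designed a protocol whose exploration decays in order to limit switching. A second line of work [5]–[7] bounds the length of gradient trajectories. It applies to the dynamics of [1], but for general payoffs it gives a factor $2^{O(M\log M)}$, or a factor that depends on a condition number.

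We compare the number of switches with the least number that a central controller would need from the same initial state. To our knowledge, this ratio has not been studied for these dynamics. Under the payoff assumptions of Section II, we prove the following.

- *Switching rate:* in the absence of overshooting, the fraction of users who switch never increases from one slot to the next. In slot $t$ it is at most $1/(t+1)$ times the minimum total migration. The constant is optimal.
- *Logarithmic total cost:* from every initial state with positive loads, the continuous-time dynamics and the non-overshooting slotted mechanism are within a factor $O(\log M)$ of the minimum. The constant does not depend on the payoffs.
- *Small mutations:* in continuous time near a regular equilibrium, the worst factor lies between $H_{M-1}$ and $H_{M-1}+6$, where $H_n=\sum_{i=1}^n1/i$.
- *Repeated switching:* with collision-free contention and Zipf qualities of exponent in $(1,2)$, the uniform initialization of [1] already leads to $\Theta(\log M)$ switches per user in continuous time.

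Section II sets up the model, and Section III reviews the known length bounds. Sections IV and V state the upper and lower bounds, Section VI gives two benchmarks, and Section VII concludes. The Appendix contains the proofs.

## II. System Model

There are $M\ge2$ channels and a large number $N$ of users.

- *Population state:* a fraction $x_m>0$ of the users is on channel $m$, with $\sum_mx_m=1$.
- *Payoff:* in [1], a user on channel $m$ earns $U_m(x_m)=w_m\,g(Nx_m)$. The quality $w_m=\theta_mB_m$ is the idle probability times the mean rate, and $g(k)$ is the probability of winning a backoff contention among $k$ users. In the collision-free case, where the backoff window is $\lambda_{\max}=\infty$, one has $g(k)=1/k$.
- *Channel selection:* write $u_m=U_m(x_m)$ and $\bar u=\frac1M\sum_mu_m$. A user with $u_m<\bar u$ leaves with probability $\frac{\alpha}{x_m}(1-u_m/\bar u)$, where $\alpha>0$ is the adaptation factor. It joins channel $i$ with probability proportional to $(u_i-\bar u)^+$.

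Here $v^+=\max\{v,0\}$ and $v^-=(-v)^+$. As in [1], we treat the population as a continuum. This gives the slotted mechanism
$$x_m(t+1)=x_m(t)+\alpha\Big(\frac{u_m(t)}{\bar u(t)}-1\Big)\tag{1}$$
and the evolutionary dynamics of [1, Theorem 1],
$$\dot x_m(t)=\alpha\Big(\frac{u_m(t)}{\bar u(t)}-1\Big).\tag{2}$$

**Definition 1.** The payoffs are **admissible** if each $U_m:(0,1]\to(0,\infty)$ is locally Lipschitz and strictly decreasing, with $U_m(0+)=\infty$.

We assume admissibility throughout. It holds for $\lambda_{\max}=\infty$. For $2\le\lambda_{\max}<\infty$, it holds when $g$ is suitably extended to real arguments, for example linearly between the integers and by $1/k$ on $(0,1]$. By monotonicity and continuity, there is a unique state $\boldsymbol x^*$ at which all channels have the same payoff $u^*$. This is the evolutionary equilibrium.

No channel both sends and receives users at the same time. Hence the **switching rate** is
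$$r(t)=\alpha\sum_m\Big(\frac{u_m(t)}{\bar u(t)}-1\Big)^+=\alpha\sum_m\Big(1-\frac{u_m(t)}{\bar u(t)}\Big)^+.$$
The **switching cost** is $S=\sum_{t\ge0}r(t)$ for (1) and $S=\int_0^\infty r(t)\,dt$ for (2). It is the mean number of switches per user, and equals half the $\ell_1$ length of the trajectory. The least cost at which any controller can reach $\boldsymbol x^*$ is
$$D=\tfrac12\|\boldsymbol x(0)-\boldsymbol x^*\|_1<1.$$

For large $\alpha$, the equilibrium of (1) is unstable, so the step size must be restricted.

**Definition 2.** Slot $t$ of (1) is **non-overshooting** if, for every $m$, we have $x_m(t+1)>0$ and $u_m(t+1)$ lies weakly between $u_m(t)$ and $\bar u(t)$. A trajectory is non-overshooting if all its slots are.

For $\lambda_{\max}=\infty$, channel $m$ covers a fraction $\alpha/x_m(t)$ of the distance to the load at which its payoff would be $\bar u(t)$. Thus $\alpha\le\min_mx_m(t)$ suffices. In general we have the following.

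**Lemma 1.** *Fix the payoffs and $\boldsymbol x(0)$. For all sufficiently small $\alpha$, the trajectory of (1) is non-overshooting. For every $\alpha$, the solution of (2) exists for all $t\ge0$. It is the locally uniform limit, as $n\to\infty$, of (1) with factor $\alpha/n$ and slot length $1/n$.*

## III. Overview of Path Length Bounds

After a change of time, (2) becomes $\dot x_m=u_m-\bar u$. This is the gradient flow, on the hyperplane $\sum_mx_m=1$, of the concave potential $\sum_m\int^{x_m}U_m$. The same rule appears in Heal's planning procedure [8], in distributed file allocation [9], and as the interior part of the projection dynamic [10].

Manselli and Pucci [5] and Daniilidis *et al.* [6] bounded the Euclidean length of convex gradient trajectories in terms of the dimension $d$. Gupta *et al.* [7] collect and extend such results. Their bounds on the ratio of length to initial distance are:

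- $2^{O(d\log d)}$ for convex objectives;
- $O(\sqrt\kappa)$ for objectives with condition number $\kappa$;
- $O(\min\{\sqrt d,\sqrt{\log\kappa}\})$ for quadratics;
- $O(\sqrt d)$ for unconstrained separable objectives.

The last bound does not apply here, because conservation of users couples the channels. Passing from the Euclidean norm to $\ell_1$ costs another factor $\sqrt M$. So even for linear payoffs, these results give only $O(M)$ uniformly in the payoffs.

Three classical ideas lie behind our arguments. Speed bounds of order $1/t$ are known for convex gradient flows in Hilbert space [11] and for homogeneous accretive equations [12]. Theorem 1 is an $\ell_1$ bound of this kind that needs no homogeneity. The level functionals in our proofs are analogues of Kruzhkov's entropies [13]. The lower bound in Theorem 3 resembles the harmonic lower bound for uniform metrical task systems [14].

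## IV. Switching Cost of Evolutionary Spectrum Access

### A. Switching Rate

**Theorem 1.** *If slots $0,\dots,t$ of (1) are non-overshooting, then*
$$r(0)\ge r(1)\ge\dots\ge r(t)\qquad\text{and}\qquad r(t)\le\frac{D}{t+1}.$$
*For each $t$, the factor $1/(t+1)$ is best possible, even for $M=2$ and $\lambda_{\max}=\infty$. For the dynamics (2), $r$ is nonincreasing and $r(t)\le D/t$.*

Note that $|u_m/\bar u-1|\le r/\alpha$. So after $1/(\alpha\epsilon)$ non-overshooting slots, every payoff is within a factor $1\pm\epsilon$ of the average.

### B. Total Number of Switches

The bound in Theorem 1 is not summable, and the payoffs may involve arbitrarily different time scales. Our main result bounds the total cost nevertheless.

**Theorem 2.** *For all admissible payoffs and every initial state, the dynamics (2) satisfy*
$$S\le\min\{M-1,\ 1+8\ln(M-1)\}\,D.$$
*Every non-overshooting trajectory of (1) satisfies*
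$$S\le(4+10\ln M)\,D.$$

The factor $M-1$ is elementary. The logarithmic bound starts from the fact that at most a mass $D$ of users ever crosses any fixed payoff level. The relevant level is $\bar u(t)$, however, and it moves. We therefore classify slots by the ratio of the payoff spread to $|\bar u(t)-u^*|$. Lemma 3 in the Appendix shows that each doubling of this ratio adds only $O(D)$ to the cost.

If a fraction $\epsilon$ of the users deviates from $\boldsymbol x^*$, then $D\le\epsilon$. This gives a quantitative form of global evolutionary stability.

**Corollary 1.** *Suppose that a fraction $\epsilon$ of the users mutates arbitrarily, leaving no channel empty. Then (2) returns to $\boldsymbol x^*$ with at most $\epsilon\,(1+8\ln(M-1))$ switches per user on average.*

## V. Tightness of the Logarithmic Factor

### A. Small Mutation Case

Call the equilibrium **regular** if each $U_m$ is continuously differentiable near $x_m^*$ and $U_m'(x_m^*)<0$. This always holds when $\lambda_{\max}=\infty$. For the dynamics (2), define
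$$\rho=\limsup_{\boldsymbol x(0)\to\boldsymbol x^*}\frac SD .$$

**Theorem 3.** *Every regular equilibrium has $\rho\le H_{M-1}+6$. For $\lambda_{\max}=\infty$, the supremum of $\rho$ over the channel qualities is at least $H_{M-1}$.*

In the lower bound, the qualities are widely separated, and a few users mutate from the best channel to the worst. The worst channel spreads its surplus evenly over all the others. The second worst then spreads its share over the rest, and so on.

### B. Uniform Initial State Case

The logarithm also appears when the qualities differ only polynomially and the mechanism starts from its own initialization.

**Theorem 4.** *Let $\lambda_{\max}=\infty$, let $w_m\propto m^{-a}$ with $1<a<2$, and let $x_m(0)=1/M$. Put $c=\min\{\frac{a-1}2,\frac{2-a}8\}$. Then the dynamics (2) satisfy*
$$\frac c2\ln\frac M4-\frac12\ \le\ S\ \le\ 1+8\ln(M-1).$$

Thus the mean number of switches per user is unbounded as $M$ grows, although a controller would move each user at most once. By Lemma 1, both lower bounds carry over to (1) in the limit $\alpha\to0$.

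## VI. Performance Comparison

Two benchmarks show that the logarithm depends on both the comparison rule and the heterogeneity of the channels.

- *Replicator dynamics:* for $\lambda_{\max}=\infty$, the population-weighted rule is
$$\dot x_m=\alpha x_m\Big(\frac{u_m}{\sum_ix_iu_i}-1\Big)=\alpha(x_m^*-x_m).$$
Its trajectories are segments, so its net migration is exactly $D$.
- *Identical channels:* if all $U_m$ coincide, then (2) has $S\le2D$. Indeed, an order $x_1\le\dots\le x_M$ is preserved, so $C_k=\sum_{m\le k}\dot x_m$ is concave in $k$. It vanishes at $k=0$ and $k=M$, and its maximum is $r$. Its linear interpolation at $M/2$ is therefore at least $r/2$. On the other hand, $\int_0^\infty C_k\,dt=\sum_{m\le k}(x_m^*-x_m(0))\le D$ for every $k$.

## VII. Conclusion

In the many-user model with admissible payoffs, the worst-case switching overhead of evolutionary spectrum access is $\Theta(\log M)$, both in continuous time and for non-overshooting slots. For small mutations of regular equilibria in continuous time, we determined it up to an additive constant. The best leading constant for large mutations remains open. So does the cost in a finite population, where random fluctuations and rounding cause additional switches.

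## VIII. Appendix

### A. Proof of Lemma 1

Let $\hat u=\max_mu_m(0)$ and $\underline x_m=U_m^{-1}(\hat u)>0$. Let $X$ be the compact set of states with $x_m\ge\underline x_m$ for all $m$. Let $L$ be a common Lipschitz constant of the $U_m$ on $[\underline x_m,1]$. Every state has a channel with $x_m\le x_m^*$, so
$$\bar u\ge u^*/M.\tag{3}$$

Suppose that $\alpha\le u^*/(ML)$ and $\boldsymbol x(t)\in X$. Then $\eta=\alpha/\bar u$ satisfies $\eta L\le1$. If $u_m<\bar u$, the point $\xi=U_m^{-1}(\bar u)$ lies in $[\underline x_m,x_m]$, and channel $m$ loses mass $\eta(\bar u-u_m)\le x_m-\xi$. So it does not overshoot, and $\boldsymbol x(t+1)\in X$. If $u_m\ge\bar u$, its payoff falls by at most $L\eta(u_m-\bar u)\le u_m-\bar u$. Induction gives the first claim.

The recursion with factor $\alpha/n$ is Euler's method for (2). For large $n$ it stays in $X$, where the vector field is Lipschitz. It therefore converges locally uniformly to the unique solution, which also stays in $X$. ∎

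### B. Flow Across a Payoff Level

Consider a non-overshooting trajectory of (1), and put
$$y_m=x_m^*-x_m,\qquad \phi_m=u_m-u^*,\qquad \mu=\bar u-u^*,\qquad \eta_s=\alpha/\bar u(s).$$
Then $\mu$ is the mean of the $\phi_m$, we have $\sum_my_m=0$, and
$$y_m(s+1)-y_m(s)=\eta_s\big(\mu(s)-\phi_m(s)\big).\tag{4}$$
Extend $U_m$ beyond $1$ with slope $-1$, and set $\beta_m(z)=x_m^*-U_m^{-1}(u^*+z)$ for $z\in\mathbb R$. This function is strictly increasing, with $\beta_m(0)=0$ and $y_m=\beta_m(\phi_m)$. Define
$$A(z,s)=\sum_m(z-\phi_m(s))^+,\qquad \tilde A(z,s)=\sum_m(\phi_m(s)-z)^+,$$
$$E(z,s)=\sum_m(\beta_m(z)-y_m(s))^+,\qquad \tilde E(z,s)=\sum_m(y_m(s)-\beta_m(z))^+.$$

Let $h=\min\{A,\tilde A\}$. Since $\tilde A-A=M(\mu(s)-z)$, we have $h=A$ when $\mu(s)\ge z$. Put $V(s)=h(\mu(s),s)$, so that $r(s)=\eta_sV(s)$. The difference $E-\tilde E$ does not depend on $s$, so we may define the flow across level $z$ by
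$$F(z,s)=E(z,s)-E(z,s+1)=\tilde E(z,s)-\tilde E(z,s+1).$$

*Reflection* means replacing $y_m,\phi_m,\beta_m(z)$ by $-y_m,-\phi_m,-\beta_m(-z)$, while keeping $\eta_s$. It preserves (4) and non-overshooting, and exchanges the quantities with and without tildes. Any argument that uses only the positivity of the step sizes $\eta_s$ also applies to the reflected system.

**Lemma 2.**

(a) *For each $z$, $h(z,s)$ is nonincreasing in $s$.*

(b) *For each $z$, $0\le F(z,s)\le r(s)$ and $\sum_sF(z,s)\le D$.*

(c) *Let $s\le t$ and $z=\mu(t)$. Then $F(z,s)\ge\eta_sV(t)$. If moreover $\mu(s)>z$, put $K=\{m:\phi_m(s+1)\le z\}$. For $m\in K$, the $m$-th term of $E(z,\cdot)$ falls by exactly $\eta_s(\mu(s)-\phi_m(s))$ in slot $s$, and*
$$\sum_{m\in K}(z-\phi_m(s))\ge V(t),\tag{5}$$
$$F(z,s)\ge\eta_s\big[V(t)+|K|(\mu(s)-z)\big].\tag{6}$$

*Proof.* Suppose $\mu(s)\ge z$. If $\phi_m(s)\le\mu(s)$, then $\phi_m$ and $y_m$ do not decrease in slot $s$. Otherwise $\phi_m(s+1)\ge\mu(s)\ge z$. Hence
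$$\text{if }\mu(s)\ge z,\text{ no term of }A(z,\cdot)\text{ or }E(z,\cdot)\text{ increases in slot }s.\tag{7}$$
This gives $F(z,s)\ge0$ and $h(z,s+1)\le A(z,s+1)\le A(z,s)=h(z,s)$. Reflection covers $\mu(s)\le z$.

Next, $F(z,s)\le\sum_m(y_m(s+1)-y_m(s))^+=r(s)$. The sum of the flows telescopes. It is at most $\tilde E(z,0)\le\tilde E(0,0)=D$ for $z\ge0$, and at most $E(z,0)\le E(0,0)=D$ for $z\le0$. This proves (a) and (b).

For (c), suppose first that $\mu(s)=z$. No channel passes level $z$ in slot $s$, so $F(z,s)=\eta_sh(z,s)\ge\eta_sV(t)$ by (a).

Now suppose $\mu(s)>z$, so that $s<t$. For $m\in K$, non-overshooting gives $\phi_m(s)\le\phi_m(s+1)\le z$. The claim about the terms of $E$ follows from (4), and
$$\sum_{m\in K}(z-\phi_m(s))\ge A(z,s+1)\ge h(z,t)=V(t).$$
This is (5), and (6) follows using (7). Reflection gives $F(z,s)\ge\eta_sV(t)$ when $\mu(s)<z$. ∎

### C. Proof of Theorem 1

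We use Lemma 2 only for slots $0,\dots,t$. Let $z=\mu(t)$. We claim that $F(z,s)\ge r(t)$ for all $s\le t$.

If $\mu(s)\le z$, then $\eta_s\ge\eta_t$, and Lemma 2(c) gives the claim. If $\mu(s)>z$, positivity of the payoffs gives $z-\phi_m(s)=\bar u(t)-u_m(s)\le\bar u(t)$. So $|K|\ge V(t)/\bar u(t)$ by (5), and (6) yields
$$F(z,s)\ge\frac{\alpha V(t)}{\bar u(s)}\Big(1+\frac{\bar u(s)-\bar u(t)}{\bar u(t)}\Big)=r(t).$$
Lemma 2(b) now gives $r(s)\ge r(t)$ and $(t+1)r(t)\le D$.

The statements for (2) follow by the limit in Lemma 1. They also imply $\boldsymbol x(t)\to\boldsymbol x^*$, because the switching rate is continuous on $X$ and vanishes only at $\boldsymbol x^*$.

For optimality, take $M=2$, $\lambda_{\max}=\infty$, $(t+2)\alpha\le1$ and $x_1(0)=(t+1)\alpha$. Let $w_1/w_2\to0$. Channel 1 loses at most $\alpha$ per slot, so for small $w_1/w_2$ both loads are at least $\alpha$ in slots $0,\dots,t$. These slots are therefore non-overshooting. Moreover $r(t)\to\alpha$ and $D\to(t+1)\alpha$. ∎

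### D. Proof of Theorem 2

*Step 1: a budget at the equilibrium level.* Define
$$G(s)=F(0,s)+\eta_s\big(h(0,s)-h(0,s+1)\big),\qquad D'=\sum_sG(s).$$
Both summands of $G(s)$ are nonnegative and invariant under reflection.

If $\bar u(0)\ge u^*$, then $h(0,0)/u^*=\sum_m(1-u_m(0)/u^*)^+\le r(0)/\alpha$. Otherwise $h(0,0)/u^*=\sum_m(u_m(0)/u^*-1)^+\le r(0)/\alpha$. Since $\eta_s\le\alpha M/u^*$ by (3), telescoping gives
$$D'\le D+Mr(0).\tag{8}$$

For a slot with $\mu(s)\ge0$, put
$$\delta_m=\big[y_m^-(s)-y_m^-(s+1)\big]+\eta_s\big[\phi_m^-(s)-\phi_m^-(s+1)\big].$$
Both brackets are nonnegative by (7). We claim that
$$\sum_m\delta_m\le G(s),\qquad \delta_m\ge y_m^-(s)-y_m^-(s+1),\qquad \delta_m\ge\eta_s\phi_m^-(s).\tag{9}$$
The first inequality holds because $A(0,s)=h(0,s)$ and $A(0,s+1)\ge h(0,s+1)$. The second is immediate. For the third we may assume $\phi_m(s)\le0$. If $\phi_m(s+1)>0$, the second bracket equals $\phi_m^-(s)$. If $\phi_m(s+1)\le0$, the first bracket equals $\eta_s(\mu(s)+\phi_m^-(s))$.

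Since $\sum_my_m(s+1)=0$, some channel has $\phi_m(s+1)\le0$. If $\mu(s)>0$, this channel also has $\phi_m(s)\le0$, so it falls under the last case. Summing over the channels gives
$$\eta_s\big(\mu(s)+A(0,s)\big)\le G(s)\qquad\text{whenever }\mu(s)\ge0.\tag{10}$$

*Step 2: slots with a large payoff spread.* For real $k\ge1$, let
$$\mathcal T_k=\{s:\ \mu(s)>0,\ V(s)\ge k\mu(s)\}.$$

**Lemma 3.** $\displaystyle\sum_{s\in\mathcal T_k}\eta_s\mu(s)\le\frac{2(D+D')}k.$

*Proof.* It suffices to fix $T\in\mathcal T_k$ and bound the sum over $\mathcal T=\mathcal T_k\cap[0,T]$. For $0\le s\le T$, set
$$\ell(s)=\max\{\mu(t):t\in\mathcal T,\ t\ge s\}.$$
This is positive and nonincreasing. Each $\ell(s)$ equals $\mu(t)$ for some $t\ge s$ with $V(t)\ge k\ell(s)$. So Lemma 2(c) applies at level $\ell(s)$ in every slot up to $s$.

Put $j=\lceil k/2\rceil$, so that $j\le k$ and $j-1\le k/2$. Let $\tau$ be the first $s\le T$ for which there is a $\sigma\le s$ with
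$$\#\{m:\phi_m(\sigma)\le\ell(s)\}<j.$$
If there is no such $s$, put $\tau=T+1$.

*Slots before $\tau$.* Suppose $\tau\ge1$, and let $z=\ell(\tau-1)$. Take $s\in\mathcal T$ with $s<\tau$. If $\mu(s)\le z$, Lemma 2(c) gives $F(z,s)\ge\eta_skz\ge j\eta_s\mu(s)$.

If $\mu(s)>z$, then $s\ne\tau-1$, so $s+1\le\tau-1$. The minimality of $\tau$ gives $|K|\ge j$. By (6),
$$F(z,s)\ge\eta_s\big[kz+j(\mu(s)-z)\big]\ge j\eta_s\mu(s).$$
Lemma 2(b) therefore yields
$$\sum_{s\in\mathcal T,\ s<\tau}\eta_s\mu(s)\le D/j\le2D/k.\tag{11}$$

*Slots from $\tau$ on.* Suppose $\tau\le T$. Choose $\sigma\le\tau$ as in the definition of $\tau$, and let $J=\{m:\phi_m(\sigma)\le\ell(\tau)\}$. Then $|J|\le k/2$. For $z>0$, define
$$R(z,s)=\sum_{m\notin J}\big(\beta_m(z)-y_m^+(s)\big)^+=\sum_{m\notin J}\Big[\big(\beta_m(z)-y_m(s)\big)^+-y_m^-(s)\Big].$$
This is nonnegative and nondecreasing in $z$. Put $z_s=\ell(\max\{s,\tau\})$ for $\sigma\le s\le T$. The choice of $J$ gives $R(z_\sigma,\sigma)=0$. We claim that
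$$R(z_s,s+1)-R(z_s,s)\le G(s)-\frac k2\,\eta_sz_s\,\mathbf 1\{\mu(s)\ge0\}.\tag{12}$$

If $\mu(s)<0$, the reflection of (7) shows that no $y_m^+$ increases. Their total decrease is $F(0,s)\le G(s)$, so (12) follows from the first formula for $R$.

Suppose $\mu(s)\ge0$. Write $z=z_s$, and let $W$ be the decrease of $\sum_{m\notin J}(\beta_m(z)-y_m)^+$ in slot $s$. We show that
$$W\ge\eta_s\Big[kz-\sum_{m\in J}\big(z+\phi_m^-(s)\big)\Big].\tag{13}$$

- If $\mu(s)\le z$, the sum over all channels falls by $F(z,s)\ge\eta_skz$. By (4), the term of a channel $m\in J$ falls by at most $\eta_s(z+\phi_m^-(s))$. This gives (13).
- If $\mu(s)>z$, then (7) and Lemma 2(c) give $W\ge\eta_s\sum_{m\in K\setminus J}(z-\phi_m(s))$. Now (5) gives (13).

By (13), (9) and $|J|\le k/2$, we have $W\ge\frac k2\eta_sz-\sum_{m\in J}\delta_m$. By (9), the terms $-y_m^-$ raise $R$ by at most $\sum_{m\notin J}\delta_m$. Since $\sum_m\delta_m\le G(s)$, this proves (12).

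The levels $z_s$ are nonincreasing, so $R(z_{s+1},s+1)\le R(z_s,s+1)$. Also $z_s\ge\mu(s)$ for $s\in\mathcal T$ with $s\ge\tau$. Summing (12) from $\sigma$ to $T$ and using $R\ge0$, we obtain
$$\sum_{s\in\mathcal T,\ s\ge\tau}\eta_s\mu(s)\le2D'/k.$$
Together with (11), this proves the lemma. ∎

*Step 3: integration over $k$.* Let $\mu(s)>0$. At most $M-1$ channels lie strictly below the mean, so
$$V(s)\le(M-1)\mu(s)+A(0,s).\tag{14}$$
In particular, $V(s)\le A(0,s)+\min\{V(s),(M-1)\mu(s)\}$. By (10),
$$r(s)\le G(s)+\eta_s\mu(s)\int_1^{M-1}\mathbf 1\{s\in\mathcal T_k\}\,dk.$$
For slots with $\mu(s)<0$, use this inequality and Lemma 3 in the reflected system. For slots with $\mu(s)=0$, (10) gives $r(s)\le G(s)$. Summing over all slots gives $S\le D'+4(D+D')\ln(M-1)$. By (8),
$$S\le\big(1+8\ln(M-1)\big)D+M(1+4\ln M)\,r(0).\tag{15}$$
Inequalities (10) and (14), with their reflections, also give $S\le(M-1)D'$.

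*Step 4: the dynamics (2).* Apply these bounds with factor $\alpha/n$. As $n\to\infty$, the switching rate of the first slot tends to zero. By Lemma 1, the cost of the first $\lfloor nT\rfloor$ slots tends to $\int_0^Tr(t)\,dt$. Letting $T\to\infty$ proves the first assertion.

*Step 5: the mechanism (1).* Let $t_0=\lfloor M(1+4\ln M)\rfloor$. By Theorem 1 and the inequality $\ln(1+4v)\le1+v$ for $v\ge0$, the first $t_0$ slots cost at most
$$H_{t_0}D\le(2+2\ln M)D.$$
Apply (15) to the trajectory restarted at $t_0$. Its minimum cost is $E(0,t_0)\le D$, and Theorem 1 gives $M(1+4\ln M)\,r(t_0)\le D$. So the remaining slots cost at most $(2+8\ln M)D$. Adding the two parts finishes the proof. ∎

### E. Proof of Theorem 3

All norms here are $\ell_1$ norms, and $e_i$ is the $i$-th unit vector.

*Linearization.* Put $d_m=-\alpha U_m'(x_m^*)/u^*>0$. The Jacobian $Q$ of (2) at $\boldsymbol x^*$ is given by
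$$(Qv)_m=-d_mv_m+\frac1M\sum_id_iv_i.$$
Thus $P_t=e^{tQ}$ evolves the law of an irreducible Markov chain. The chain waits at $m$ for an exponential time of rate $d_m$, and then chooses its next state uniformly. Define the finite seminorm
$$\Lambda(v)=\frac12\int_0^\infty\|QP_tv\|\,dt.$$

Let $\boldsymbol x(0)=\boldsymbol x^*+Dv$, where $\sum_mv_m=0$ and $\|v\|=2$. As $D\to0$, we have $(\boldsymbol x(t)-\boldsymbol x^*)/D\to P_tv$ and $\dot{\boldsymbol x}(t)/D\to QP_tv$, uniformly in $v$ and in $t\le T$. By Theorem 2, the cost after time $T$ is at most $M\|\boldsymbol x(T)-\boldsymbol x^*\|$. Also $P_Tv\to0$ uniformly as $T\to\infty$. Hence $S/D\to\Lambda(v)$ uniformly in $v$. Every such $v$ is a convex combination of vectors $e_i-e_j$, so
$$\rho=\max_{i\ne j}\Lambda(e_i-e_j).$$

The same limit in Theorem 1 gives $\|QP_tv\|\le\|v\|/t$ for every $v$ with zero sum. Subtracting a multiple of the stationary law gives $\|QP_tv\|\le2\|v\|/t$ for arbitrary $v$. Since $QP_{t/2}v$ has zero sum,
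$$\|Q^2P_tv\|\le8\|v\|/t^2.\tag{16}$$

*The uniform start.* Let $p(t)=P_t\mathbf 1/M$ and $\nu(t)=\frac1M\sum_id_ip_i(t)\ge0$, so that $\dot p_m=\nu-d_mp_m$. Write $\Delta=\operatorname{diag}(d_m)$, $\Pi=I-\mathbf 1\mathbf 1^{\mathsf T}/M$ and $q=\Delta^{1/2}\mathbf 1$. Then $Q=-\Pi\Delta$, and
$$\nu(t)=M^{-2}\,q^{\mathsf T}e^{-t\Delta^{1/2}\Pi\Delta^{1/2}}q.$$
The matrix $\Delta^{1/2}\Pi\Delta^{1/2}$ is positive semidefinite, so $\nu$ is nonincreasing. Hence $(e^{d_mt}\dot p_m)'=e^{d_mt}\dot\nu\le0$. Once $p_m$ starts to fall it never rises again, so its total rise is $\sup_tp_m(t)-1/M$.

The formula
$$p_m(t)=\frac{e^{-d_mt}}M+\int_0^te^{-d_m(t-s)}\nu(s)\,ds$$
shows that $d_i\le d_m$ implies $p_i(t)\ge p_m(t)$. So the channel with the $k$-th smallest rate always has $p_m(t)\le1/k$. Summing the rises gives $\Lambda(\mathbf 1/M)\le H_M-1$.

*Upper bound.* Conditioning on the first jump gives
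$$P_te_i=e^{-d_it}e_i+\int_0^td_ie^{-d_is}\,p(t-s)\,ds.$$
The derivative of this expression is $d_ie^{-d_it}(\mathbf 1/M-e_i)+\int_0^td_ie^{-d_is}\dot p(t-s)\,ds$. Therefore
$$\Lambda(e_i)\le1-\frac1M+\Lambda(\mathbf 1/M)\le H_{M-1}.$$

To bound $\Lambda(e_i-e_j)$, we may assume $d_i\ge d_j$. Put $T=3/d_j$. Since $\|QP_te_j\|\le\|Qe_j\|\le2d_j$, the interval $[0,T]$ contributes at most $H_{M-1}+3$. For later times, write $e_i-e_j=Qv$ with $v=e_j/d_j-e_i/d_i$, so that $\|v\|\le2/d_j$. By (16), the interval $[T,\infty)$ contributes at most $8/(d_jT)=8/3$. Hence $\rho\le H_{M-1}+6$.

*Lower bound.* For $\lambda_{\max}=\infty$, we have $d_m=\alpha/x_m^*\propto1/w_m$. Choose $w_m=\epsilon^{-m}$, and rescale time so that $d_m=\epsilon^m$. This does not change $\Lambda$. Put $v(t)=P_t(e_1-e_M)$ and $t_k=\epsilon^{-k-1/2}$ for $1\le k\le M-2$.

The chain started at $1$ enters $\{k+1,\dots,M\}$ after an expected time of at most $M\epsilon^{-k}$, and its entry point is uniform. With probability tending to one as $\epsilon\to0$, it enters before $t_k$ and makes no further jump by $t_k$. Likewise, the chain started at $M$ makes no jump by $t_k$ with probability tending to one. Hence $v_{k+1}(t_k)\to1/(M-k)$.

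For fixed $\epsilon$, we have $v_1(0)=1$ and $v(t)\to0$ as $t\to\infty$. Since $\Lambda$ is the sum of the total falls of the coordinates,
$$\liminf_{\epsilon\to0}\Lambda(e_1-e_M)\ge1+\sum_{k=1}^{M-2}\frac1{M-k}=H_{M-1}.\qquad∎$$

### F. Proof of Theorem 4

The upper bound follows from Theorem 2 and $D<1$.

A common factor in the payoffs does not affect (2), so take $U_m(x)=w_m/x$ with $w_m=m^{-a}$. The average $\bar u$ is bounded above and away from zero along the trajectory. We may therefore change time so that $\dot x_m=w_m/x_m-\bar u$ on $[0,\infty)$, without changing $S$. Then
$$\frac d{dt}\,\frac{x_m^2}2=w_m-\bar u\,x_m.\tag{17}$$
In particular, $x_m(t)\le1/M+\sqrt{2w_mt}$.

Fix an integer $1\le k\le M/4$, and let $t_k=c^2k^{a-2}/2$. For $t\le t_k$,
$$\sum_{m\le k}x_m(t)\le\frac14+c\,k^{a/2-1}\sum_{m\le k}m^{-a/2}\le\frac14+\frac{2c}{2-a}\le\frac12.$$
So at least half of the population lies on channels $m>k$ during $[0,t_k]$.

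Put $I(t)=\int_0^t\bar u$. Summing (17) over $m>k$ and integrating gives
$$\frac12I(t_k)\le t_k\sum_{m>k}m^{-a}+\frac1{2M}\le\frac{c^2}{2(a-1)k}+\frac1{2M}.$$
Thus $I(t_k)\le\frac c{2k}+\frac1M$.

The function $x_k+I$ has derivative $w_k/x_k\ge w_k/(x_k+I)$. Hence $x_k(t_k)+I(t_k)\ge\sqrt{2w_kt_k}=c/k$. The total mass that arrives at channel $k$ is therefore at least
$$x_k(t_k)-\frac1M\ge\frac c{2k}-\frac2M.$$
Summing over $k\le M/4$ gives $S\ge\frac c2H_{\lfloor M/4\rfloor}-\frac12\ge\frac c2\ln\frac M4-\frac12$. ∎
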